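# Width and Adaptation-rate Limits of Gain-bounded Neural-adaptive Attitude Filters on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract**—Neural-adaptive attitude filters correct a gyroscope with a network tuned online, and simulations indicate that wider networks are more accurate. This paper determines how fast the accuracy can improve with width, assuming isotropic white gyroscope noise, bounded angular velocity, and exact vector measurements. The filter has $q$ activations in $[-1,1]$. Its output weights keep the correction below a fixed level for every activation pattern, and they move at mean rate at most $\rho$. The long-run mean-square error then has a positive floor. We find an explicit critical rate $\rho_\star$ such that, for each integer $m\ge1$ and $(m-1)\rho_\star<\rho<m\rho_\star$, the least excess over the floor lies between constant multiples of $q^{-2m}$ and $(\log q/q)^{2m}$. The optimal exponent is thus a staircase in the adaptation rate. The lower bound covers all activations and learning laws within these budgets, and a hyperbolic tangent network attains the upper bound. Without adaptation, the exponent is at most $3/2$.

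## I. Introduction

Vehicles equipped with inexpensive inertial sensors estimate their orientation by integrating a gyroscope and correcting the result with vector measurements. Nonlinear complementary filters do this directly on the rotation group [1]. Hashim, Abouheaf, and Vamvoudakis [2] generate the correction with an adaptive neural network, an approach later combined with tracking control [3]. The theorem in [2] asserts ultimate boundedness in the mean square under Brownian gyroscope noise and exact vector measurements. The accompanying simulations show the steady-state error falling as the number of neurons grows from 3 to 50. This raises two questions: how quickly can the error fall with the number of neurons, and what does adaptation contribute?

For fixed weights, approximation theory gives a partial answer. The outputs of $q$ bounded neurons fill a zonotope, that is, a sum of $q$ segments. Bourgain, Lindenstrauss, and Milman [4] showed that its Hausdorff distance from the unit ball of $\mathbb R^3$ is at least of order $q^{-5/4}$. Siegel [5], refining Matoušek [6], attained this order. Related extremal problems appear in [7]. All these results concern a zonotope that does not move.

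Adaptive weights can follow the error, but fast adaptation is known to excite high-frequency oscillations [8], so it is natural to limit its rate. Tracking a diffusion with limited speed or with a cost on movement is a classical subject [9], [10]. Our occupation-measure argument is in the spirit of [10], and our nested windows resemble the zooming quantizers of [11]. We are not aware of an earlier sharp relation between the width of a network and the rate at which its weights move.

The contributions, all under Assumption 1 and for the gain-bounded filters of Definition 1, are the following:

1. If the adaptation rate is below $m\rho_\star$, every filter exceeds the error floor by at least a constant times $q^{-2m}$.
2. If the rate is above $(m-1)\rho_\star$, an explicit filter has excess $O((\log q/q)^{2m})$. This fixes the optimal exponent at every positive rate that is not a multiple of $\rho_\star$.
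3. At rate zero, the excess is at least a constant times $q^{-3/2}$. For wide networks, any positive rate therefore beats every choice of fixed weights.

Section II introduces notation. Section III describes the dynamics and the class of filters. Section IV proves the lower bound and constructs the matching filter. Section V evaluates the constants, and Section VI concludes.

## II. Preliminaries

The Euclidean norm is $|\cdot|$, and $[a]_\times y=a\times y$. For $A=[a_1,\dots,a_q]\in\mathbb R^{3\times q}$, set $\|A\|_1=\sum_j|a_j|$. We write $X\lesssim Y$ if $X\le cY$ with $c$ independent of $q$ and of the filter, and $X\asymp Y$ if this holds in both directions. The long-run average of a process is
$$\mathrm{Av}[X]=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TX(t)\,dt .$$

Write $R\in\mathbb{SO}(3)$ as $\exp(\theta[u]_\times)$, with angle $\theta\in[0,\pi]$ and axis $u\in\mathbb S^2$. The unoriented axis $\pm u$ is a smooth function of $R\ne\mathbf I_3$. In the notation of [2],
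$$\|R\|_{\rm I}=\tfrac14{\rm Tr}\{\mathbf I_3-R\}=\sin^2(\theta/2),\qquad \boldsymbol\Upsilon(R)=u\sin\theta .$$
We use the bi-invariant metric in which $\theta$ is the distance to $\mathbf I_3$. Its Laplacian is
$$\Delta_R=\partial_\theta^2+\cot(\theta/2)\,\partial_\theta+\frac{\Delta_S}{4\sin^2(\theta/2)},\tag{1}$$
where the subscript $S$ refers to the unit sphere. In the modified Rodrigues coordinates $x=u\tan(\theta/4)$, the second-order part of (1) is
$$\frac{|x|^2}{4\sin^2(\theta/2)}\,\Delta .\tag{2}$$
Here and below, $\Delta$ and $\nabla$ without a subscript are the Euclidean operators in $x$.

## III. Problem Formulation

### A. Measurements and Dynamics

The attitude and the gyroscope output obey
$$\dot R=R[\Omega]_\times,\qquad \Omega_m\,dt=\Omega\,dt+\sigma\,d\beta,$$
where $\beta$ is a standard Brownian motion in $\mathbb R^3$. Let $\hat R$ be the estimate and $\tilde R=R^\top\hat R$ the error. From now on, $\theta$, $u$, $x$, and $\boldsymbol\Upsilon$ refer to $\tilde R$.

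**Assumption 1.** The angular velocity $\Omega$ is bounded, and $\sigma>0$ is constant. Two non-collinear vector measurements are exact, so $\tilde R$ is available to the filter. The initial error $\tilde R(0)\neq\mathbf I_3$ is deterministic.

This is the measurement model of [2, Theorem 1] with noise matrix $\sigma\mathbf I_3$.

### B. Filter Structure and Error Dynamics

As in [2], the filter is
$$d\hat R=\hat R\circ[\Omega_m\,dt-C\,dt]_\times .\tag{3}$$
The equation is read in the Stratonovich sense, which keeps $\hat R$ on the group. With exact measurements, large corrections make the error arbitrarily small. Filters must therefore be compared at a common bound $|C|\le K$, where $K>0$ is fixed.

The differential operator $\mathcal L$ of the error is $\frac{\sigma^2}{2}\Delta_R$ plus the derivative along the body-frame drift $\Omega-\tilde R^\top\Omega-C$. This drift has length at most $\bar K=K+2\sup|\Omega|$, and its component along $\partial_\theta$ is $-u^\top C$.

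Put $\alpha=2K/\sigma^2$. Let $p$ be the probability density on $[0,\pi]$ proportional to $\sin^2(\theta/2)e^{-\alpha\theta}$, and write $\overline F=\int_0^\pi Fp\,d\theta$. Define
$$\nu(\theta)=\frac{\sigma^2}{4\sin^2(\theta/2)},\qquad J_\star=\overline{\sin^2(\theta/2)},$$
$$\rho_\star=2\overline\nu=\frac{\sigma^2(1+\alpha^2)}{1+\alpha^2-\alpha^2\coth(\pi\alpha/2)}.\tag{4}$$
The density $p$ is stationary under the ideal correction $C=Ku$. By (1), $\rho_\star$ is then the mean rate of quadratic variation of the error axis. The *excess error* and the instantaneous loss are
$$\mathcal E=\mathrm{Av}\big[\|\tilde R\|_{\rm I}\big]-J_\star,\qquad \ell=(1-u^\top C/K)\sin\theta\ge0 .$$
The next lemma uses the standard verification argument of bounded-velocity control (compare [9]).

**Lemma 1.** *Let Assumption 1 hold, and let $C$ be progressively measurable with $|C|\le K$.*

*(a) $\mathcal E\asymp\mathrm{Av}[\ell]$. In particular, $\mathcal E\ge0$.*

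*(b) For continuous $F$, every limit point of $\frac1T\mathbb E\int_0^TF(\theta)dt$ is within $c_F\mathcal E$ of $\overline F$.*

*(c) Almost surely $\tilde R$ never equals $\mathbf I_3$, and $\mathrm{Av}[\nu]\le\overline\nu$.*

*Proof.* Define $U$ by $U'(\theta)=\frac{2}{\sigma^2p(\theta)}\int_0^\theta(F-\overline F)p$. From (1),
$$\mathcal LU=F-\overline F+(K-u^\top C)\,U'.\tag{5}$$
For continuous $F$ one has $|U'|\lesssim\sin\theta$, and $U$ is twice continuously differentiable on the group. Hence the expected time average of (5) tends to zero. For the increasing function $F=\sin^2(\theta/2)$ one has $-U'\asymp\sin\theta$. This gives (a), and (b) follows.

For the decreasing function $F=\nu$ one has $U'\ge0$, so $\mathcal LU\ge\nu-\overline\nu$. Here $U$ is bounded above, and $U\sim2\log\theta$ as $\theta\to0$. Apply Itô's formula up to time $T$, stopped when $\theta$ reaches $r$. The probability of stopping before $T$ tends to zero with $r$. In the limit,
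$$\mathbb E\int_0^T\nu\,dt\le\overline\nu T+\sup U-U(\theta(0)).\qquad\blacksquare$$

### C. Neural Network Structure

Let $\mathcal A_q$ be the compact convex set of $A\in\mathbb R^{3\times q}$ such that $|A\varphi|\le1$ for all $\varphi\in[-1,1]^q$.

**Definition 1.** A *$(q,\rho)$-filter* is a filter (3) with $C=KA\varphi$, where:

- the activation $\varphi(t)\in[-1,1]^q$ is any progressively measurable process;
- the weight matrix $A(t)\in\mathcal A_q$ is adapted and locally absolutely continuous;
- the adaptation rate satisfies $\mathrm{Av}[\|\dot A\|_1]\le\rho$.

The infimum of $\mathcal E$ over these filters is denoted by $\mathcal E_\star(q,\rho)$.

The activations may come from a deep or recurrent network, since only the last layer is counted. The condition $A\in\mathcal A_q$ says that saturation alone guarantees $|C|\le K$, whatever the neurons output. This condition is essential to our results. If only the realized correction were bounded, $A=\mathbf I_3$ and $\varphi=u$ would reach the floor.

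The filter of [2] with $q$ hyperbolic tangent neurons fits Definition 1 with $2q$ neurons. In the notation of that paper, take
$$KA=\big[\Gamma_c^\top,\ (\Gamma_c^\top\Gamma_c)^{-1}\Gamma_c^\top\hat W_\sigma\big]$$
and the activations $(\varphi,\frac{\psi_2}{2\psi_1}\varphi)$, where $\psi_2\le2\psi_1$. The leakage term keeps $\hat W_\sigma$ and its derivative bounded, so each tuning has finite $K$ and $\rho$.

For $y\in\mathbb R^3$, define the support function and the *gap* by
$$h_A(y)=\sum_j|a_j^\top y|,\qquad g(y)=g_A(y)=|y|-h_A(y).$$
Then $A\in\mathcal A_q$ if and only if $g_A\ge0$. In that case, averaging $h_A$ over the sphere gives $\|A\|_1\le2$. Every $(q,\rho)$-filter satisfies
$$\ell\ge g_A(u)\sin\theta=g_A(\boldsymbol\Upsilon).\tag{6}$$

**Lemma 2.** *For $A\in\mathcal A_q$, $x\ne0$, and $y\in\mathbb R^3$,*
$$0\le g(x+y)\le2g(x)+|y|^2/|x|,\tag{7}$$
$$|x|\,|a_j|^2\le2g(x)+2|a_j^\top x|.\tag{8}$$

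*Proof.* Put $u=x/|x|$. Choose signs $\epsilon_j$ so that $v=\sum_j\epsilon_ja_j$ satisfies $v^\top x=h_A(x)$. Since $|v|\le1$, one has $|u-v|^2\le2g(x)/|x|$. Also,
$$g(x+y)\le|x+y|-v^\top(x+y)\le g(x)+(u-v)^\top y+\frac{|y|^2}{2|x|},$$
and Young's inequality gives (7). The point $v'=v-2\epsilon_ja_j$ lies in the unit ball as well, so $|u-v'|^2\le2(g(x)+2|a_j^\top x|)/|x|$. Now (8) follows from $4|a_j|^2\le2|u-v|^2+2|u-v'|^2$. $\blacksquare$

**Lemma 3.** *Let $V(A,R)$ and its first two derivatives in $R$ be continuous on $\mathcal A_q\times\mathbb{SO}(3)$. Suppose that $|V(A,R)-V(A',R)|\le\Lambda\|A-A'\|_1$. Then every $(q,\rho)$-filter satisfies $\mathrm{Av}[\mathcal LV]\le\Lambda\rho$, where $\mathcal L$ acts on the second argument.*

*Proof.* Partition $[0,T]$, and apply Itô's formula on each piece with $A$ frozen at the left endpoint. The changes of $A$ contribute at most $\Lambda\int_0^T\|\dot A\|_1dt$ in total. Refining the partition yields
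$$\mathbb E\int_0^T\mathcal LV\,dt\le2\sup|V|+\Lambda\,\mathbb E\int_0^T\|\dot A\|_1dt.\qquad\blacksquare$$

## IV. Performance Limit and Neural-adaptive Filter Design

### A. Lower Bound

**Theorem 1.** *Let Assumption 1 hold, let $m\ge1$ be an integer, and let $0\le\rho<m\rho_\star$. There is $c>0$ such that $\mathcal E_\star(q,\rho)\ge c\,q^{-2m}$ for all $q\geq1$.*

The idea is that an accurate zonotope must imitate the curvature of the sphere near the error axis at most scales. Scales whose ratio is much larger than $q$ need neurons of different sizes. Keeping two such groups separated around the moving axis costs a rate of $\rho_\star$.

*Proof.* Suppose that a sequence of $(q,\rho)$-filters, with $q$ allowed to vary, has $q^{2m}\mathcal E\to0$. Let $B\to\infty$ so slowly along the sequence that
$$\mathcal E=o(\varepsilon),\qquad\text{where }\ \varepsilon=q^{-2m}B^{-2m-2}.$$
Fix a smooth $\chi:(0,\pi)\to[0,1]$ of compact support with $2m\,\overline{\chi\nu}>\rho$. We work on the shell $\{\theta\in\operatorname{supp}\chi\}$, where $|x|\asymp1$. Constants may depend on $\chi$.

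For each filter, take a weak limit point of the time-averaged laws of $(A,\tilde R)$. Let $\langle\cdot\rangle$ denote integration over the shell against this measure. Set
$$N=1+g(x)/\varepsilon,\qquad \mathcal G=\{g(x)\le\varepsilon\},\qquad \omega=\chi\nu|x|.$$
Lemma 1(a) and (6) give $\langle g\rangle=o(\varepsilon)$. Hence
$$\langle N\rangle\lesssim1,\qquad\langle N\mathbf 1_{\mathcal G^c}\rangle=o(1).\tag{9}$$

Let $\Psi(A,x)$ have the continuity required in Lemma 3, and let it be $\Lambda|x|$-Lipschitz in $A$ on the shell. Apply that lemma to $V=\chi\Psi/|x|$. By (2) and the bound on the drift,
$$\langle\tfrac12\omega\Delta\Psi\rangle\le\Lambda\rho+O\big(\langle|\Psi|+|\nabla\Psi|\rangle\big).\tag{10}$$
The error term passes to the weak limit because the shell is closed. We will use (10) with three functions $\Psi$.

Let $g_\tau$ be the convolution of $g$ with the centered Gaussian of covariance $\tau\mathbf I_3$. Let $\gamma_\tau$ be the centered scalar Gaussian density of variance $\tau$, and put $k_\tau=|\cdot|*\gamma_\tau$. Thus $k_\tau'(z)=\operatorname{erf}(z/\sqrt{2\tau})$ and $k_\tau''=2\gamma_\tau$. Omit zero columns of $A$ from all sums, and set $z_j=a_j^\top x/|a_j|$. Smoothing turns $|a_j^\top x|$ into $|a_j|k_\tau(z_j)$, so
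$$f_\tau:=\partial_\tau g_\tau=\tfrac12\Delta g_\tau=\frac{\operatorname{erf}(|x|/\sqrt{2\tau})}{|x|}-D_\tau,\qquad D_\tau=\sum_j|a_j|\gamma_\tau(z_j).\tag{11}$$
The quantity $D_\tau$ measures the curvature that the neurons supply at scale $\sqrt\tau$. Differentiating the Gaussian kernel and using (7), we find for $\varepsilon\le\tau\le1$ that
$$|\nabla^rg_\tau|\lesssim\tau^{1-r/2}N\quad(0\le r\le3),\qquad D_\tau\lesssim N.\tag{12}$$

*Step 1: selection of scales.* We use a square function of Littlewood–Paley type [12]. Put $\Theta(y)=\sqrt{1+y^2}$ and
$$\Psi=\int_\varepsilon^1\Theta(f_\tau)\,d\tau .$$
The gradient of $|a_j|F(z_j)$ with respect to $a_j$ has length at most $|F(z_j)|+|x||F'(z_j)|$. Moreover, $\int_0^1\gamma_\tau(z)d\tau\le1$ and $\int_0^\infty|\gamma_\tau'(z)|d\tau\le1$ for all $z$. Thus $\Lambda\lesssim1$. By (12), $|\Psi|+|\nabla\Psi|\lesssim N$. Since $f_\tau$ solves the heat equation,
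$$\tfrac12\Delta\Psi=\tfrac12\int_\varepsilon^1\Theta''(f_\tau)|\nabla f_\tau|^2d\tau+\Theta(f_1)-\Theta(f_\varepsilon).$$
The last two terms are $O(N)$. We have $\Theta''>0$ everywhere and $\Theta''(f_\tau)\gtrsim1$ on $\mathcal G$. Therefore (10) gives
$$\Big\langle\omega\mathbf 1_{\mathcal G}\int_\varepsilon^1|\nabla f_\tau|^2d\tau\Big\rangle\lesssim1 .$$
Now $\nabla g_\tau=\nabla g_\varepsilon+\int_\varepsilon^\tau\nabla f_s\,ds$, and $|\nabla g_\varepsilon|^2\lesssim\varepsilon$ on $\mathcal G$. Hardy's inequality, $\int_\varepsilon^1\tau^{-2}|\int_\varepsilon^\tau F|^2d\tau\le4\int_\varepsilon^1|F|^2$, implies
$$\int_\varepsilon^1\Big\langle\omega\mathbf 1_{\mathcal G}\frac{|\nabla g_\tau|^2}{\tau}\Big\rangle\frac{d\tau}{\tau}\lesssim1 .$$
For $l=0,\dots,m$, put $t_l=q^{-2l}B^{-2l-2}$. Each interval $[t_l,Bt_l]\subset[\varepsilon,1]$ then contains a point $\tau_l$ with
$$\big\langle\omega\mathbf 1_{\mathcal G}|\nabla g_{\tau_l}|^2/\tau_l\big\rangle\lesssim1/\log B.\tag{13}$$
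These points satisfy $\tau_0\le1/B$ and $\tau_l\le\tau_{l-1}/(q^2B)$.

*Step 2: curvature at the selected scales.* Fix $\tau=\tau_l$, put $\kappa=(\log B)^{-1/3}$, and take
$$\Psi=\kappa^2\tau\sum_{i=1}^3\Theta\Big(\frac{\partial_ig_\tau}{\kappa\sqrt\tau}\Big).$$
Neuron $j$ contributes $-a_jk_\tau'(z_j)$ to $\nabla g_\tau$. The derivative of this vector with respect to $a_j$ is $O(\tau^{-1/2})$, so $\Lambda\lesssim\kappa$. By (12), $|\Psi|+|\nabla\Psi|\lesssim\kappa N$ and
$$\Delta\Psi=\sum_i\Theta''\Big(\frac{\partial_ig_\tau}{\kappa\sqrt\tau}\Big)|\nabla\partial_ig_\tau|^2+O(\kappa N).$$
The sum is nonnegative, and it is $\gtrsim f_\tau^2$ on $\mathcal H=\{|\nabla g_\tau|\le\kappa\sqrt\tau\}$. Thus (10) gives $\langle\omega\mathbf 1_{\mathcal H}f_\tau^2\rangle\lesssim\kappa$.

On $\mathcal G\setminus\mathcal H$ we have $|f_\tau|\lesssim1$, and (13) gives $\langle\omega\mathbf 1_{\mathcal G\setminus\mathcal H}\rangle\lesssim\kappa$. On $\mathcal G^c$, use (9) and (12). Together these show that $\langle\omega|f_\tau|\rangle\to0$. By (11) and Lemma 1(b),
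$$\langle\omega D_{\tau_l}\rangle\to\overline{\chi\nu},\qquad l=0,\dots,m.\tag{14}$$

*Step 3: cost of separating the scales.* Put $\mu_l=B^{1/4}\sqrt{\tau_l}$. Let $s$ equal $-1$ on $[0,1]$, equal $1$ on $[3,\infty)$, and be linear in between. Take
$$\Psi=\sum_{l=1}^m\sum_js\Big(\frac{|a_j|}{\mu_l}\Big)|a_j|\,(k_{\tau_{l-1}}-k_{\tau_l})(z_j).$$
For fixed $z$, both $k_\tau(z)$ and $k_\tau'(z)$ are monotone in $\tau$. The following sums therefore telescope:
$$\sum_l|k_{\tau_{l-1}}-k_{\tau_l}|(z)\le\sqrt{\tau_0},\qquad\sum_l|k'_{\tau_{l-1}}-k'_{\tau_l}|(z)\le e^{-z^2/(2\tau_0)}.$$
It follows that the gradient of $\Psi$ in each $a_j$ has length at most $|x|+4\sqrt{\tau_0}$ almost everywhere, so $\Lambda=1+o(1)$. It also follows that $|\Psi|\le2\sqrt{\tau_0}$ and $|\nabla\Psi|\le\sqrt{2\pi\tau_0}\,D_{\tau_0}$. Hence (10) gives
$$\langle\tfrac12\omega\Delta\Psi\rangle\le\rho+o(1).\tag{15}$$
On the other hand,
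$$\tfrac12\Delta\Psi\ge\sum_{l=1}^m\Big(D_{\tau_{l-1}}+D_{\tau_l}-2\!\!\sum_{|a_j|\le3\mu_l}\!\!|a_j|\gamma_{\tau_{l-1}}(z_j)-2\!\!\sum_{|a_j|\ge\mu_l}\!\!|a_j|\gamma_{\tau_l}(z_j)\Big).$$
There are only $q$ neurons, so the first inner sum is at most $3q\mu_l/\sqrt{\tau_{l-1}}\le3B^{-1/4}$.

For a neuron in the second inner sum, (8) gives $|z_j|\ge|x|\mu_l/2-\varepsilon/\mu_l\gtrsim\mu_l$ on $\mathcal G$. Since $\gamma_\tau(z)=\sqrt2e^{-z^2/(4\tau)}\gamma_{2\tau}(z)$, that sum is at most $\sqrt2e^{-c\sqrt B}D_{2\tau_l}=o(1)$ on $\mathcal G$. On $\mathcal G^c$ it is at most $D_{\tau_l}\lesssim N$, which is negligible by (9).

Combining (14) and (15) now yields $2m\,\overline{\chi\nu}\le\rho$, contrary to the choice of $\chi$. $\blacksquare$

### B. Filter Design

Consider the filter
$$\begin{cases}d\hat R=\hat R\circ[\Omega_m\,dt-C\,dt]_\times\\ \dot A=\lambda(A^\circ-A),\qquad A(0)=A^\circ(0)\\ C=KA\tanh(\lambda A^\top\boldsymbol\Upsilon)\end{cases}\tag{16}$$
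where $\lambda=q^{2m+1}$ and $\tanh$ acts entrywise. The piecewise constant target $A^\circ$ is built as follows.

Fix an even integer $M\ge6$, numbers $\eta,\delta\in(0,\frac1{10}]$, and $c_1>0$. For large $q$, put
$$n=\lceil c_1\log q\rceil,\qquad b=\Big\lfloor\frac{q-1}{nmM}\Big\rfloor,\qquad\bar z=1-\delta,\qquad d_l=\bar z\,b^{-l}.$$
The filter keeps an orthonormal frame $(e_1,e_2,e_3)$ with $e_3$ within angle $\eta$ of $\pm u$. In constructing $A^\circ$, we orient $u$ so that $u_3=u^\top e_3>0$. Define $n$ meridians by
$$w_i(z)=\sqrt{1-z^2}\,r_i+ze_3,\qquad r_i=e_1\cos\tfrac{2\pi i}{n}+e_2\sin\tfrac{2\pi i}{n},\qquad|z|\le1 .$$
The function $u^\top w_i(z)$ changes sign only at
$$\zeta_i=-\sin\arctan(u^\top r_i/u_3),\qquad|\zeta_i|\le\sin\eta .$$

Each meridian carries nested *windows* $J_0\supset J_1\supset\dots\supset J_{m-1}$ containing $\zeta_i$. Here $J_0=[-\bar z,\bar z]$, and for $1\le l<m$ the window $J_l$ consists of $M$ consecutive intervals of the grid $d_l\mathbb Z$. Set $J_m=\emptyset$. The *cells of level $l$*, for $1\le l\le m$, are the intervals of the grid $d_l\mathbb Z$ that tile $J_{l-1}\setminus J_l$.

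Each cell $I$ of meridian $i$ holds one neuron, with vector $\frac1n\int_Iw_i(z)dz$. One polar neuron has vector $(1-\bar z^2)e_3$. This uses at most $nmMb+1\le q$ neurons, and the remaining vectors are zero. The columns of $A^\circ$ are these vectors divided by $1+q^{-2m}$.

**Algorithm 1** (target weight update).

1. *Initialization.* Take $e_3=u$, and center all windows at zero.
2. *Shift.* When $\zeta_i$ comes to distance $d_l$ from an endpoint of $J_l$, with $1\le l<m$, move $J_l$ by $d_l$ toward that endpoint. The interval entering $J_l$ and the interval leaving it exchange their cells and neurons by translation.
3. *Reset.* When the angle between $\pm u$ and $e_3$ reaches $\eta$, repeat step 1. Assign neurons to the new vectors so as to minimize the jump of $A^\circ$ in $\|\cdot\|_1$.

These rules keep $\zeta_i$ at distance at least $d_l$ from both ends of $J_l$ for $1\le l<m$. For large $q$ the windows therefore stay nested, and each shift exchanges one cell of level $l$ with $b$ cells of level $l+1$. Simultaneous shifts may be made in any order.

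**Theorem 2.** *Let Assumption 1 hold, let $m\ge1$ be an integer, and let $\rho>(m-1)\rho_\star$. There are $M,\eta,\delta,c_1$ such that, for all large $q$, (16) is a $(q,\rho)$-filter with $\mathcal E\lesssim(\log q/q)^{2m}$.*

*Proof. Step 1: gain bound.* For a unit vector $v$ with $v_3=v^\top e_3$, put
$$H_n(v)=\frac1n\sum_i\int_{-1}^1|v^\top w_i|\,dz,\qquad H_n^\circ(v)=(1-\bar z^2)|v_3|+\frac1n\sum_i\int_{-\bar z}^{\bar z}|v^\top w_i|\,dz .$$
The polar vector equals $\frac1n\sum_i\int_{|z|>\bar z}\operatorname{sgn}(z)w_i\,dz$. The triangle inequality thus gives
$$(1+q^{-2m})h_{A^\circ}\le H_n^\circ\le H_n.\tag{17}$$
As $n\to\infty$, $H_n^\circ$ converges uniformly to a continuous function whose value on the equator is $\frac2\pi\int_{-\bar z}^{\bar z}\sqrt{1-z^2}\,dz<1$. Hence there is $\delta'\in(0,\frac12)$, depending only on $\delta$, such that $H_n^\circ(v)\le1$ for $|v_3|\le\delta'$ and large $n$.

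For $|v_3|\ge\delta'$ and $\xi=v^\top r_i$, direct integration gives
$$\int_{-1}^1|v^\top w_i|\,dz=|v_3|+\xi\arctan(\xi/|v_3|).$$
As a function of the longitude of $r_i$, this expression has mean one. It is analytic and bounded in a complex strip, uniformly in $v$, so its Fourier coefficients decay exponentially. Thus $|H_n(v)-1|\lesssim e^{-cn}$. For $c_1$ large in terms of $\delta$ and $m$, we obtain
$$|H_n(v)-1|\le q^{-2m}\qquad(|v_3|\ge\delta').\tag{18}$$
Consequently $A^\circ\in\mathcal A_q$. Since $A(t)$ is an average of past values of $A^\circ$, it also lies in $\mathcal A_q$.

Between updates, (16) has smooth coefficients. Suppose that updates accumulated at a finite time, and continue with $C=0$ afterwards. By Lemma 1(c), the unoriented axis would be continuous up to that time. This is impossible, because successive resets, and successive shifts of one window, require a fixed displacement of the axis. The filter is therefore defined for all time.

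*Step 2: cost of shifts.* By (1), a smooth function $F$ of the axis has drift $O(\nu)$ and quadratic variation rate $\nu|\nabla_SF|^2$. Its martingale part has mean zero by Lemma 1(c). The angle $\arctan(u^\top r_i/u_3)$ has spherical gradient of length $((u^\top r_i)^2+u_3^2)^{-1/2}$, so $|\nabla_S\zeta_i|\le1/\cos\eta$.

Fix a window $J_l$, and let $y$ be $\zeta_i$ minus its center. Then $|y|\le(M/2-1)d_l=o(1)$. A shift lowers $y^2$ by exactly $(M-3)d_l^2$, and a reset returns $y$ to zero. Itô's formula for $y^2$ and Lemma 1(c) bound the mean number of shifts per unit time by
$$\frac{(\cos^{-2}\eta+o(1))\,\overline\nu}{(M-3)d_l^2}.$$
A shift translates two intervals of length $d_l$ by $Md_l$. For large $q$ this takes place in $|z|\le2\eta$, where $|w_i'|\le(1-4\eta^2)^{-1/2}$. It therefore changes $A^\circ$ by at most $2Md_l^2/(n\sqrt{1-4\eta^2})$ in $\|\cdot\|_1$.

*Step 3: cost of resets.* The function $1-u_3^2$ rises from $0$ to $\sin^2\eta$ between resets and has drift $O(\nu)$. The mean number of resets per unit time is thus $O(\overline\nu/\eta^2)$, with a constant independent of $\eta$ and $\delta$.

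We claim that each reset costs at most $13\delta$ for large $q$. A level-one vector is $(d_1/n)(w+o(1))$, where $w\in\mathbb S^2$ is the midpoint of its cell. There are at most $2n/d_1$ such vectors. By Archimedes' theorem, the empirical law of these midpoints tends to the uniform law on the zone $|w^\top e_3|\le\bar z$, uniformly in the window positions. The latter law is within Wasserstein-1 distance $2\delta$ of the uniform law on the sphere, which does not depend on the frame.

The empirical laws before and after a reset are therefore within distance $4\delta+o(1)$. They have the same number of equal atoms, so a permutation realizes this distance. Level one thus costs at most $8\delta+o(1)$. The polar neuron costs at most $4\delta$. All other vectors have total length at most $Md_1=o(1)$, which proves the claim.

Summing over the $n(m-1)$ moving windows and the resets, the mean variation rate of $A^\circ$ is at most
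$$\left(\frac{(m-1)M}{(M-3)\cos^2\eta\,\sqrt{1-4\eta^2}}+O\Big(\frac{\delta}{\eta^2}\Big)+o(1)\right)\rho_\star .$$
Choose $M$ large, then $\eta$ small, then $\delta$ small, so that this is below $\rho$ for large $q$. The difference $A^\circ-A$ is the sum of the past jumps of $A^\circ$, each damped exponentially at rate $\lambda$. Hence
$$\mathrm{Av}[\|\dot A\|_1]=\lambda\,\mathrm{Av}[\|A^\circ-A\|_1]\le\rho.\tag{19}$$

*Step 4: accuracy.* At $v=u$, the triangle inequalities behind (17) are equalities except on the cells containing the points $\zeta_i$. These cells have length $d_m$, and $|u^\top w_i|\le2d_m$ on them. With (18), this gives $g_{A^\circ}(u)\le2d_m^2+2q^{-2m}$. Since $|y|-y\tanh(\lambda y)\le1/\lambda$ for real $y$,
$$\ell\le g_{A^\circ}(u)+\|A^\circ-A\|_1+q/\lambda .$$
Lemma 1(a) and (19) yield
$$\mathcal E\lesssim d_m^2+q^{-2m}+(\rho+q)/\lambda\lesssim(\log q/q)^{2m}.\qquad\blacksquare$$

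**Corollary 1.** *Under Assumption 1, if $\rho>0$ is not an integer multiple of $\rho_\star$, then*
$$\lim_{q\to\infty}\frac{\log(1/\mathcal E_\star(q,\rho))}{\log q}=2\left\lceil\frac{\rho}{\rho_\star}\right\rceil .$$

Rate zero, which includes all fixed weights, is strictly worse than the first step of this staircase. The proof is given in the Appendix.

**Theorem 3.** *Under Assumption 1, $q^{-3/2}\lesssim\mathcal E_\star(q,0)\lesssim q^{-5/4}$.*

## V. Numerical Illustration

This section evaluates the formulas above and involves no simulation. Up to errors exponentially small in $\alpha$,
$$J_\star\approx\frac{3}{\alpha^2+4},\qquad\rho_\star\approx\sigma^2(1+\alpha^2).$$
The gyroscope in [2] has standard deviation $0.11$ rad/s at a sampling time of $0.01$ s, which corresponds to $\sigma=0.011$ rad/$\sqrt{\rm s}$. Table I lists the resulting constants. The simulations in [2] also include vector measurement noise, so their error values are not directly comparable with $J_\star$.

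**Table I.** Error floor and critical rate for $\sigma=0.011$.

| $K$ (rad/s) | 0.01 | 0.1 | 1 |
|---|---|---|---|
| $J_\star$ | $1.1\times10^{-4}$ | $1.1\times10^{-6}$ | $1.1\times10^{-8}$ |
| $\rho_\star$ (1/s) | $3.3$ | $3.3\times10^{2}$ | $3.3\times10^{4}$ |

Formula (4) shows that $\rho_\star>4K^2/\sigma^2$ always. Consider any family of tunings of the filter in [2] with a common gain bound $K$ and adaptation rate at most $4K^2/\sigma^2$. Under Assumption 1, Theorem 1 shows that its long-run error is at least $J_\star+cq^{-2}$.

## VI. Conclusion

For gain-bounded neural-adaptive attitude filters with isotropic gyroscope noise and exact vector measurements, the adaptation rate determines the value of additional neurons. Fixed weights give an excess error of at least order $q^{-3/2}$. Any positive rate makes the exponent $2$ attainable, and the optimal exponent rises by $2$ each time the rate crosses a multiple of $\rho_\star$. The matching filter uses a large inner gain, and is meant to show sharpness rather than to serve as a practical design. We have not determined whether the logarithmic factor is necessary, or the exact exponent at $\rho=0$ and at the multiples of $\rho_\star$.

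## Appendix: Proof of Theorem 3

*Upper bound.* By [5, Theorem 1], any probability measure on $\mathbb S^2$ can be replaced by one with $q$ atoms while changing the integral of $|v^\top w|$ over $w$ by $O(q^{-5/4})$, uniformly in unit $v$. Apply this to the uniform measure and rescale. This gives $A\in\mathcal A_q$ with $g_A\lesssim q^{-5/4}$ on the sphere. The correction $C=KA\tanh(q^3A^\top\boldsymbol\Upsilon)$ then has $\ell\lesssim q^{-5/4}$, and Lemma 1(a) applies.

*Lower bound.* We first show that
$$\int_{\mathbb S^2}g_A\gtrsim q^{-3/2}\qquad\text{for all }A\in\mathcal A_q.\tag{20}$$
The argument combines the spherical harmonic method of [4] with the usual bump functions from quadrature lower bounds. The cosine transform $\mathcal T\mu(v)=\int|v^\top w|\,d\mu(w)$ multiplies harmonics of even degree $k$ by numbers of modulus $\asymp(1+k)^{-5/2}$ [4]. On the sphere, $g_A=\mathcal T(\mu_*-\mu_A)$. Here $\mu_*$ is uniform of mass two, and $\mu_A$ has mass $|a_j|/2$ at each of $\pm a_j/|a_j|$.

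Choose $2q$ disjoint antipodal pairs of caps of radius $\asymp q^{-1/2}$. At least $q$ pairs contain no atom of $\mu_A$. Let $\phi$ be the even sum of smooth nonnegative bumps of height one on these caps. Then $\|\phi\|_{L^2}\lesssim1$ and $\|\phi\|_{H^2}\lesssim q$, so interpolation gives $\|\phi\|_{H^{3/2}}\lesssim q^{3/4}$. Therefore
$$1\lesssim\int\phi\,d(\mu_*-\mu_A)=\int g_A\,\mathcal T^{-1}\phi\lesssim q^{3/4}\|g_A\|_{H^1}.$$
The Euclidean gradient of $h_A$ lies in the unit ball, so $h_A^2+|\nabla_Sh_A|^2\le1$ almost everywhere. Equivalently, $g_A^2+|\nabla_Sg_A|^2\le2g_A$. This proves (20).

It remains to show that the error cannot avoid the directions where the gap is large. Put $\tilde p(\theta)=\sin^2(\theta/2)e^{2\bar K\theta/\sigma^2}$, and define a radial function $G$ on the group by
$$G'(\theta)=-\frac{2}{\sigma^2\tilde p(\theta)}\int_\theta^\pi\tilde p,\qquad G(\pi)=0.$$
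Then $G'(\pi)=0$, and $-\theta^2G'$ has a finite positive limit at zero. By (1), as distributions with respect to Haar measure,
$$\tfrac{\sigma^2}{2}\Delta_RG=1+\bar K|G'|-c_0\delta_{\mathbf I_3}$$
for some $c_0>0$. For smooth $F\ge0$ one has $|\nabla_R(G*F)|\le|G'|*F$, and hence
$$\mathcal L(G*F)\ge\int F-c_0F .$$
Let $F_A$ be the convolution of $R\mapsto g_A(\boldsymbol\Upsilon(R))$ with a smooth nonnegative approximate identity. By (20), $\int F_A\gtrsim q^{-3/2}$. Lemma 3 with $V=G*F_A$ and $\rho=0$ gives $\mathrm{Av}[F_A(\tilde R)]\gtrsim q^{-3/2}$. As the smoothing is removed, $F_A$ converges to $g_A\circ\boldsymbol\Upsilon$ uniformly in $A$ and $R$. Inequality (6) and Lemma 1(a) then give $\mathcal E\gtrsim q^{-3/2}$. $\blacksquare$
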